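\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\aexpp}{\ensuremath{\mathbf{AEXP}(\mathrm{poly})}\xspace}
\newcommand{\pspace}{\ensuremath{\mathbf{PSPACE}}\xspace}
\newcommand{\expspace}{\ensuremath{\mathbf{EXPSPACE}}\xspace}
\newcommand{\nexptime}{\ensuremath{\mathbf{NEXPTIME}}\xspace}
\newcommand{\bvv}{\ensuremath{\mathsf{BV2}}\xspace}
\newcommand{\SO}{\ensuremath{\mathsf{SO}_2}\xspace}
\newcommand{\atm}{\textsc{atm}\xspace}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\fstep}{\mathit{step}}
\newcommand{\fkeep}{\mathit{keep}}
\newcommand{\fflip}{\mathit{flip}}
\newcommand{\freach}{\mathit{reach}}
\newcommand{\fwin}{\mathit{win}}
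\newcommand{\finit}{\mathit{init}}
\newcommand{\mleft}{\mathsf{left}}
\newcommand{\mright}{\mathsf{right}}

\begin{document}

\begin{frontmatter}

\title{A Direct Proof of the Complexity of Quantified \\ Bit-Vector
  Arithmetic with Binary Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short proof of the theorem of Jonáš and Strejček that
  satisfiability of quantified bit-vector formulas with binary-encoded
  scalars and without uninterpreted functions is complete for \aexpp,
  that is, for alternating exponential time with polynomially many
  alternations. Their lower bound rests on the hardness of
  second-order Boolean logic. Ours starts from the definition of the
  class and uses no intermediate problem. It also shows that the
  problem stays hard when equality is the only predicate and
  concatenation is the only function apart from constants.
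\end{abstract}

\end{frontmatter}

\section{Introduction}

Bit-vector formulas describe the machine words manipulated by programs
and circuits, and the cost of deciding them depends on how their
bit-widths are written. With unary bit-widths, satisfiability of
quantified formulas without uninterpreted functions is
\pspace-complete~\cite{WHM13}. Solvers, however, read bit-widths in
positional notation, so a short formula can speak about exponentially
long words. Kovásznai et al.~\cite{KFB16} placed the resulting problem,
called \bvv satisfiability, between \nexptime and \expspace. Jonáš and
Strejček~\cite{JS18} then proved that it is \aexpp-complete.

Their hardness proof is a translation from second-order Boolean logic
(\SO), in which Boolean functions become truth tables read by shifts.
The translation is short because the simulation of machines has already
been done in the proof that \SO is \aexpp-hard~\cite{Loh12,Luc16}. In
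Lück's presentation~\cite{Luc16}, that proof has two further stages.
First, an alternating exponential-time machine is replaced by a
polynomial-time machine with alternately quantified oracles, using a
theorem of Hannula et al.~\cite{HKVV15} that extends work of
Orponen~\cite{Orp83}. Second, the Cook--Levin construction is adapted to
oracle queries. Alternating multi-tiling, another common starting point
for \aexpp-hardness, also needs a machine simulation of its
own~\cite{Man21}.

In this paper, we replace the whole chain by one reduction. The earlier
route goes through logics and machines that see an exponentially long
configuration only a few bits at a time. A bit-vector variable can hold
the entire configuration. If the tape is a ring that rotates under the
head, a machine step amounts to two equations between concatenations.
One recursive formula then describes steps without alternation, and a
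second one describes the alternations. There are no oracles, computation
tables, or cell addresses, and the reduction uses no bit-vector
operation other than concatenation.

The ingredients are classical. The first recursion is Savitch's
halving~\cite{Sav70}, in the form used by Stockmeyer and Meyer for
quantified Boolean formulas~\cite{SM73,Sto76}. Cutting an alternating
computation at its alternations and applying reachability to each piece
is the idea of a simulation that Chandra et al.~\cite{CKS81} attribute
to Borodin. The rotating tape is folklore. Closest in spirit are the
lower bounds for real addition and for theories of bounded concatenation
by Bruss and Meyer~\cite{BM80}, Berman~\cite{Ber80}, and
Volger~\cite{Vol83}. Our contribution is to combine these ideas into a
direct proof for \bvv. We use none of the cited results as a black box.

\section{Quantified Bit-Vector Formulas}

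We use the logic of~\cite{KFB16,JS18}. Every term has a \emph{bit-width}
$n \geq 1$ and denotes a word of $n$ bits. We write $x^{[n]}$ for a
variable and $c^{[n]}$ for the constant with value $0 \leq c < 2^n$, and
we omit bit-widths that are clear from the context. Terms are built by
addition, multiplication, unsigned division, bitwise Boolean operations,
shifts, extraction of a subword, and concatenation~($\cdot$). Atomic
formulas compare two terms of the same bit-width by equality or by
signed or unsigned inequality. Formulas are built from these by Boolean
connectives and quantifiers. There are no uninterpreted functions.

Bit-widths, values of constants, and bounds of extractions are called
\emph{scalars}. The size $|\varphi|$ of a formula or a term counts one
for each occurrence of a variable or an operation, and it counts the
binary digits of each scalar. In particular, $x^{[n]}$ and $0^{[n]}$
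have size $\Oh(1+\log n)$.

\begin{definition}[\cite{KFB16}]
  The \emph{\bvv satisfiability problem} asks whether a closed
  quantified bit-vector formula, given with its scalars in binary, is
  true.
\end{definition}

\section{Alternation Complexity}

An \emph{alternating Turing machine} (\atm)~\cite{CKS81} has a finite
set of states $Q$, an initial state $q_0$, a tape alphabet $\Gamma$
containing a blank, and a set of transitions
$\Delta \subseteq Q \times \Gamma \times Q \times \Gamma \times
\{\mleft,\mright\}$. The transition $(q,a,r,b,D)$ applies when the
machine reads $a$ in state $q$. It writes $b$, enters $r$, and moves the
head in direction $D$. Each state has a \emph{type}, existential or
universal, and a configuration has the type of its state. A step that
changes the type is an \emph{alternation}.

We consider only machines all of whose computation paths are finite. An
existential configuration is \emph{accepting} if some successor is
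accepting, and a universal one is accepting if all successors are. A
halting configuration is thus accepting exactly when it is universal.
The machine accepts an input if the initial configuration is accepting.

\begin{definition}
  A problem belongs to \aexpp if it is decided by an \atm for which
  there are polynomials $p$ and $g$ such that, on inputs of length $n$,
  every computation path has at most $2^{p(n)}$ steps and fewer than
  $g(n)$ alternations.
\end{definition}

Our machines have a single two-way infinite tape. As usual, these
conventions do not affect the class. The textbook simulation of several
tapes by one has quadratic overhead, and it adds no alternation if its
auxiliary states get the type of the simulated state. Designated
accepting and rejecting states become universal and existential halting
states, respectively, which adds at most one alternation.

\section{Complexity of \bvv Satisfiability}

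We begin with the upper bound. As in~\cite{JS18}, it is obtained by
evaluating the formula.

\begin{theorem}
  \label{thm:upper}
  \bvv satisfiability belongs to \aexpp.
\end{theorem}
\begin{proof}
  By induction, every term $t$ has bit-width at most $2^{|t|}$, since
  only concatenation increases bit-widths and it adds them. Each
  operation and predicate is computable in time polynomial in the
  bit-widths. An atomic subformula of the input $\varphi$ can therefore
  be evaluated under a given assignment in deterministic time
  $2^{\Oh(|\varphi|)}$.

  The machine holds a subformula, an assignment, and a truth value
  claimed for the subformula. It starts with the claim that $\varphi$ is
  true. At a connective, it guesses truth values of the arguments that
  yield the claimed value, and universally picks one argument to check.
  At a quantifier, it writes down a value of the variable and passes the
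  claim to the body. It chooses this value existentially if the claim is
  that an $\exists$-formula is true or that a $\forall$-formula is
  false, and universally otherwise. At an atomic formula, it checks the
  claim directly. By induction on subformulas, exactly the correct
  claims are accepted. A path visits at most $|\varphi|$ subformulas,
  and each costs $2^{\Oh(|\varphi|)}$ steps and $\Oh(1)$ alternations.
\end{proof}

For the lower bound, it helps to treat the two types symmetrically. Call
a configuration \emph{winning} if it is existential and accepting, or
universal and not accepting. A \emph{phase} is a nonempty sequence of
steps in which the last step, and no other, is an alternation.

\begin{lemma}
  \label{lem:phase}
  A configuration is winning iff some phase leads from it to a
  configuration that is not winning.
\end{lemma}
\begin{proof}
  For both types, the definition of acceptance says that a configuration
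  is winning iff it has (i)~a winning successor of the same type, or
  (ii)~a non-winning successor of the other type. From a winning
  configuration, follow successors of kind~(i) as long as possible.
  Paths are finite, so we stop at a winning configuration, which must
  have a successor of kind~(ii). This gives the phase. For the converse,
  apply the same equivalence backwards along the phase.
\end{proof}

\begin{theorem}
  \label{thm:lower}
  \bvv satisfiability is \aexpp-hard under polynomial-time many-one
  reductions, even for formulas whose only predicate is equality and
  whose terms are concatenations of variables and constants.
\end{theorem}
\begin{proof}
  Fix an \atm $M$ with bounds $p$ and $g$ as in the definition of
  \aexpp, where we may take $p$ and $g$ to have natural coefficients.
  Given an input $w = w_1 \ldots w_n$, we construct a closed formula
  $\varphi_w$ that is true iff $M$ accepts $w$.

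  \medskip\noindent\emph{Configurations.}
  Put $m = p(n)+n+2$ and $N = 2^m$, so that $N > 2 \cdot 2^{p(n)} + n$.
  The input and all cells that the head can visit lie in one interval of
  $N$ cells. We join the ends of this interval to form a ring. No
  computation path crosses the joint, so the computation is unchanged.

  Identify the states and tape symbols with distinct constants of a
  fixed bit-width $\ell$, the blank being $0^{[\ell]}$. We write a
  configuration as the bit-vector
  $q \cdot a_0 \cdot a_1 \cdot \ldots \cdot a_{N-1}$, where $q$ is the
  state and $a_0,\ldots,a_{N-1}$ is the ring, read to the right from the
  head. Thus $a_0$ is scanned and $a_{N-1}$ is its left neighbour. The
  initial configuration is
  \[
    \finit \;\equiv\; q_0 \cdot w_1 \cdot \ldots \cdot w_n \cdot
    0^{[\ell(N-n)]}.
  \]
  Below, $x,y,z,u,v$ have bit-width $\ell(N+1)$, and bound variables are
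  renamed as needed to avoid capture.

  \medskip\noindent\emph{One step.}
  A transition rewrites the scanned symbol and rotates the ring by one
  cell. For $\delta = (q,a,r,b,D) \in \Delta$, define
  $\fstep_\delta(x,y)$ as
  \begin{align*}
    &\exists s^{[\ell(N-2)]}\, \exists c^{[\ell]}\;
      (x = q \cdot a \cdot s \cdot c \;\wedge\; y = r \cdot s \cdot c \cdot b)
      &&\text{if } D = \mright,\\
    &\exists s^{[\ell(N-2)]}\, \exists c^{[\ell]}\;
      (x = q \cdot a \cdot s \cdot c \;\wedge\; y = r \cdot c \cdot b \cdot s)
      &&\text{if } D = \mleft.
  \end{align*}
  If $x$ is a configuration, this formula holds iff $\delta$ applies to
  $x$ and $y$ is the resulting configuration. In particular, steps from
  configurations never lead to malformed bit-vectors. Let $\fkeep(x,y)$
  be the disjunction of $\fstep_\delta(x,y)$ over the transitions that
  preserve the type, and let $\fflip(x,y)$ be the disjunction over the
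  others. An empty disjunction is $\mathit{false}$, which abbreviates
  $\neg(0^{[1]} = 0^{[1]})$.

  \medskip\noindent\emph{Steps without alternation.}
  Define
  \begin{align*}
    \freach_0(x,y) \;\equiv\;{}& x = y \vee \fkeep(x,y),\\
    \freach_{i+1}(x,y) \;\equiv\;{}& \exists z\, \forall u\, \forall v\;
      \Bigl(\bigl((u = x \wedge v = z) \vee (u = z \wedge v = y)\bigr)\\
      &\hspace{6em} \rightarrow \freach_i(u,v)\Bigr).
  \end{align*}
  The second formula is equivalent to
  $\exists z\,(\freach_i(x,z) \wedge \freach_i(z,y))$. By induction,
  $\freach_i(x,y)$ holds iff at most $2^i$ $\fkeep$-steps lead from $x$
  to $y$.

  \medskip\noindent\emph{Alternations.}
  We now transcribe Lemma~\ref{lem:phase}:
  \begin{align*}
    \fwin_0(x) \;&\equiv\; \mathit{false},\\
    \fwin_{k+1}(x) \;&\equiv\; \exists y\, \exists z\;
      \bigl(\freach_m(x,y) \wedge \fflip(y,z) \wedge \neg\fwin_k(z)\bigr).
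  \end{align*}
  We claim that if $x$ is a configuration reachable from $\finit$ and
  every path from $x$ has fewer than $k$ alternations, then $\fwin_k(x)$
  holds iff $x$ is winning.

  For $k = 0$, no configuration meets the assumption. Suppose that $x$
  meets it for $k+1$. All paths from $x$ have fewer than $2^m$ steps, so
  $\exists y\,(\freach_m(x,y) \wedge \fflip(y,z))$ holds iff a phase
  leads from $x$ to $z$. A phase contains one alternation, so every such
  $z$ meets the assumption for $k$. By the induction hypothesis,
  $\fwin_{k+1}(x)$ therefore says that some phase leads from $x$ to a
  non-winning configuration. Lemma~\ref{lem:phase} completes the
  induction.

  Let $\varphi_w$ be $\fwin_{g(n)}(\finit)$ if $q_0$ is existential, and
  $\neg\fwin_{g(n)}(\finit)$ if $q_0$ is universal. By the claim,
  $\varphi_w$ is true iff $M$ accepts $w$.

  \medskip\noindent\emph{Size.}
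  The machine is fixed and every scalar has $\Oh(m)$ binary digits, so
  $\finit$, $\fkeep$, and $\fflip$ have size $\Oh(m)$. Each of the two
  recursions mentions its previous level only once. Hence $\freach_m$
  has size $\Oh(m^2)$ and $\varphi_w$ has size $\Oh(g(n)\,m^2)$. Unfolding
  the definitions writes $\varphi_w$ down in time polynomial in $n$.
\end{proof}

\begin{example}
  Take $\ell = 2$ and $N = 8$. Let the blank, a symbol $a$, and states
  $q$ and $r$ have the values $0$, $1$, $2$, and $3$. The transition that
  reads $a$ in $q$, erases it, enters $r$, and moves right is expressed
  by
  \[
    \exists s^{[12]}\, \exists c^{[2]}\;
    \bigl(x^{[18]} = 2^{[2]} \cdot 1^{[2]} \cdot s \cdot c \;\wedge\;
    y^{[18]} = 3^{[2]} \cdot s \cdot c \cdot 0^{[2]}\bigr).
  \]
  For a ring of $2^{100}$ cells, only the bit-widths $12$ and $18$
  change.
\end{example}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the theorem
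of Jonáš and Strejček, with a restriction on the signature as a
by-product.

\begin{corollary}
  \bvv satisfiability is \aexpp-complete. So is its restriction to
  formulas over constants, concatenation, and equality.
\end{corollary}

\section{Conclusions}

We have derived the \aexpp-completeness of \bvv satisfiability directly
from the definition of the class. The lower bound is essentially the
textbook argument for quantified Boolean formulas, applied once per
phase to configurations whose exponential length is written in binary.
It shows that quantified formulas reach their full complexity without
arithmetic, shifts, extraction, or bitwise operations. The halving
recursion introduces polynomially many quantifier alternations even for
a machine that never alternates, so the reduction makes no claim about
formulas with a fixed number of quantifier alternations.

\begin{thebibliography}{99}

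\bibitem{WHM13}
C.~M. Wintersteiger, Y.~Hamadi, L.~de~Moura.
Efficiently solving quantified bit-vector formulas.
\emph{Formal Methods in System Design} 42(1):3--23, 2013.

\bibitem{KFB16}
G.~Kovásznai, A.~Fröhlich, A.~Biere.
Complexity of fixed-size bit-vector logics.
\emph{Theory of Computing Systems} 59(2):323--376, 2016.

\bibitem{JS18}
M.~Jonáš, J.~Strejček.
On the complexity of the quantified bit-vector arithmetic with binary
encoding.
\emph{Information Processing Letters} 135:57--61, 2018.
arXiv:1612.01263.

\bibitem{Loh12}
M.~Lohrey.
Model-checking hierarchical structures.
\emph{Journal of Computer and System Sciences} 78(2):461--490, 2012.

\bibitem{Luc16}
M.~Lück.
Complete problems of propositional logic for the exponential hierarchy.
arXiv:1602.03050, 2016.

\bibitem{HKVV15}
M.~Hannula, J.~Kontinen, J.~Virtema, H.~Vollmer.
Complexity of propositional independence and inclusion logic.
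In \emph{MFCS 2015}, pages 269--280.

\bibitem{Orp83}
P.~Orponen.
Complexity classes of alternating machines with oracles.
In \emph{ICALP 1983}, pages 573--584.

\bibitem{Man21}
A.~Mansutti.
Notes on $k$AExp(pol) problems for deterministic machines.
arXiv:2110.05630, 2021.

\bibitem{Sav70}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape
complexities.
\emph{Journal of Computer and System Sciences} 4(2):177--192, 1970.

\bibitem{SM73}
L.~J. Stockmeyer, A.~R. Meyer.
Word problems requiring exponential time.
In \emph{STOC 1973}, pages 1--9.

\bibitem{Sto76}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3(1):1--22, 1976.

\bibitem{CKS81}
A.~K. Chandra, D.~C. Kozen, L.~J. Stockmeyer.
Alternation.
\emph{Journal of the ACM} 28(1):114--133, 1981.

\bibitem{BM80}
A.~R. Bruss, A.~R. Meyer.
On time-space classes and their relation to the theory of real addition.
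\emph{Theoretical Computer Science} 11(1):59--69, 1980.

\bibitem{Ber80}
L.~Berman.
The complexity of logical theories.
\emph{Theoretical Computer Science} 11(1):71--77, 1980.

\bibitem{Vol83}
H.~Volger.
Turing machines with linear alternation, theories of bounded
concatenation and the decision problem of first order theories.
\emph{Theoretical Computer Science} 23:333--337, 1983.

\end{thebibliography}

\end{document}
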